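# Lower Bounds for Compressing Concavely Parameterized Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized optimization problem can be approximated with accuracy $\varepsilon$ by a list of solutions, an $\varepsilon$-path, or more generally by a parameterized linear program. For support vector machines the linear program needs only $O(\log(1/\varepsilon))$ inequalities. We show that no such compression exists for semidefinite problems of fixed size. The smallest eigenvalue of a $k\times k$ matrix has path complexity $\Theta(\varepsilon^{-(k-1)/2})$, and every linear or second-order cone program that approximates it has size at least $\varepsilon^{-(1-o(1))k/2}$. A polynomial lower bound holds already for $k=3$, and for weighted matrix completion. As a consequence, for every $\eta>0$ there are polytopes of fixed dimension with $N$ vertices and extension complexity $\Omega(N^{1-\eta})$. This refutes the bound $O(\sqrt N)$ conjectured by Kwan, Sauermann and Zhao.

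## 1 Introduction

**Problem description.** Let $I\subset\mathbb R^d$ be a box, $D$ a set, and $f:I\times D\to\mathbb R$ concave in its first argument. Put $h(t)=\min_{x\in D}f(t,x)$. Following Giesen, Laue, Mueller and Swiercy [10], we call $P\subseteq D$ an *$\varepsilon$-path* if for every $t\in I$ some $x\in P$ satisfies $f(t,x)\le h(t)+\varepsilon$. In all problems below, $f(\cdot,x)$ is affine.

An *$\varepsilon$-surrogate of size $r$* is a parameterized linear program
$$H(t)=\min_{w\in\Pi}c_w(t)\qquad\text{with }|H(t)-h(t)|\le\varepsilon\text{ for all }t\in I,$$
where

1. $\Pi$ is a polyhedron given by $r$ inequalities and any number of equations, and
2. $c_w(t)$ is affine in $w$ for fixed $t$ and affine in $t$ for fixed $w$.

A path is the special case in which $\Pi$ is the simplex of distributions on $P$ and $c_w(t)=\sum_{x\in P}w_xf(t,x)$. We ask how much smaller than the best path a surrogate can be.

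**Motivation.** For one parameter, [10] shows that paths of size $O(1/\sqrt\varepsilon)$ always exist, and that $f(t,x)=x^2/2-tx$ requires this size. But this example has a surrogate of size $O(\log(1/\varepsilon))$, by the polyhedral approximation of the second-order cone due to Ben-Tal and Nemirovski [1]. So the lower bound leaves open whether path complexity measures the difficulty of a concrete problem or only the weakness of lists. The two applications in [10], support vector machines and matrix completion, behave alike as far as paths are concerned. Once every observation has its own weight, their surrogates will turn out to differ exponentially in size.

**Previous work.** Surrogates are approximate extended formulations, and their size is governed by nonnegative rank [18, 4]. The construction in [1] covers the cone of positive semidefinite $k\times k$ matrices for $k=2$. Braun, Fiorini, Pokutta and Steurer [4] and Fawzi [8] proved superpolynomial lower bounds for approximating spectrahedra as $k$ grows. For fixed $k$ and $\varepsilon\to0$ we know of no earlier bound beyond the $\Omega(\log(1/\varepsilon))$ obtained by counting faces. Fawzi [7] also showed that the $3\times3$ cone has no exact second-order cone representation.

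The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it. In fixed dimension, generic polytopes with $N$ vertices have extension complexity $\Omega(\sqrt N)$ [9, 15], and all polygons have extension complexity $O(N^{2/3})$ [17]. Kwan, Sauermann and Zhao [14] proved $O(\sqrt N)$ for random polytopes and tentatively conjectured it for all polytopes of fixed dimension. They also found polytopes of extension complexity $N^{1-o(1)}$, but in a dimension $N^{o(1)}$ that grows with $N$. See [3] for recent work on the planar case.

**Contributions.** We prove the following for the smallest eigenvalue of a $k\times k$ matrix, where $n=k-1$.

- The path complexity is $\Theta(\varepsilon^{-n/2})$, and every surrogate has size $\Omega(\varepsilon^{-(n-18n^{2/3})/2})$ (Theorem 13). Thus paths have the asymptotically optimal exponent among all linear programs.
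- For every $k\ge3$, surrogates have size $\Omega(\varepsilon^{-1/4}/\sqrt{\log(1/\varepsilon)})$ (Theorem 7). Thus the logarithmic bound of [1] ends at $k=2$.

Section 5 extends the bounds to matrix completion and second-order cone programs, and refutes the conjecture of [14]. Our instances have several parameters, and the counterexample has large dimension. We do not settle the case of polygons or the exact exponent for $k=3$.

The proofs borrow several ideas. Comparing the mass of a rank-one term under two distributions is Razborov's corruption method [16]. Smoothing by Radon transforms and related operators has been used for communication lower bounds [13, 12] and to compare incidence counts across scales [6]. We also use adaptive polynomial approximation [2], Yomdin's combination of such approximations with Bézout's theorem [19], and a convex version of density-restoring partitions [11]. The new step is Lemma 12, which bounds the volume of the set where the Radon transform of a nonnegative function has a sharp dip.

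## 2 Upper Bound

Here we introduce our main example and determine its path complexity. Throughout, $k\ge2$ is fixed, $n=k-1$, and $\varepsilon$ is sufficiently small. We write $A\lesssim B$ for $A=O(B)$, with constants that may depend on $k$.

The *eigenvalue problem* has as $D$ the unit sphere of $\mathbb R^k$, as $I$ the symmetric $k\times k$ matrices with entries in $[-1,1]$, and
$$f(t,x)=x^Ttx,\qquad h(t)=\lambda_{\min}(t).$$
Equivalently, one minimizes $\langle t,X\rangle$ over $\{X\succeq0,\ \operatorname{tr}X=1\}$. An extension of any polytope within Hausdorff distance $\varepsilon$ of this set is a $k\varepsilon$-surrogate. So our lower bounds also apply to the extension complexity of such polytopes.

**Lemma 1.** *A smallest $\varepsilon$-path for the eigenvalue problem has size $\Theta(\varepsilon^{-n/2})$.*

*Proof.* Every $t\in I$ has spectral norm at most $k$. If $x$ makes the angle $\theta$ with a minimizer, then $f(t,x)-h(t)\le2k\sin^2\theta$. Hence a $\sqrt{\varepsilon/2k}$-net of the sphere is an $\varepsilon$-path.

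Conversely, for a unit vector $y$ and $t=-yy^T$, the error of $x$ is $1-\langle x,y\rangle^2$. So the caps of radius $O(\sqrt\varepsilon)$ around the points of $P\cup-P$ must cover the sphere. ☐

## 3 Lower Bound

Here we reduce the problem to nonnegative rank and prove a polynomial bound for every $k\ge3$. For a function $M$ on a product set, $\operatorname{rank}_+M$ is the least $r$ such that $M(x,y)=\sum_{i=1}^ru_i(x)v_i(y)$ with $u_i,v_i\ge0$. The first lemma is a version of Yannakakis' factorization theorem [18, 4].

**Lemma 2.** *If every $f(\cdot,x)$ is affine and there is an $\varepsilon$-surrogate of size $r$, then $f(t,x)-h(t)+2\varepsilon$ has nonnegative rank at most $r+2d+1$.*

*Proof.* Let $\sigma(w)\in\mathbb R^r_{\ge0}$ be the vector of slacks of $w\in\Pi$. By linear programming duality, for every $t\in I$ there is $v(t)\in\mathbb R_{\ge0}^r$ with
$$c_w(t)-H(t)=\langle\sigma(w),v(t)\rangle\quad\text{for all }w\in\Pi.$$
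For every $x$ we have $H\le f(\cdot,x)+\varepsilon$ on $I$. By the minimax theorem for polyhedra, some $w=w(x)\in\Pi$ satisfies $c_w\le f(\cdot,x)+\varepsilon$ on $I$. Now write
$$f(t,x)-h(t)+2\varepsilon=\big[f(t,x)+\varepsilon-c_w(t)\big]+\big[c_w(t)-H(t)\big]+\big[H(t)-h(t)+\varepsilon\big].$$
The first bracket is affine and nonnegative on $I$, so it is a nonnegative combination of the slacks of the $2d$ facets of $I$. The second contributes $r$ terms and the third one term. ☐

**Definition 3.** *Let $m=n-1$, let $B$ be the unit ball of $\mathbb R^m$, and let $T=[-1,1]\times B\subset\mathbb R^n$. For $x=(a,p)$ and $y=(b,q)$ in $\mathbb R\times\mathbb R^m$ put*
$$z=z(x,y)=a+b+\langle p,q\rangle.$$
*Given a constant $C\ge1$, a function $M$ on $T\times T$ is an $\varepsilon$-square if*
$$C^{-1}(z^2+\varepsilon)\le M\le C(z^2+\varepsilon).$$

From now on, implied constants may also depend on $C$.

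**Observation 4.** *An $\varepsilon$-surrogate of size $r$ for the eigenvalue problem yields an $\varepsilon$-square of nonnegative rank at most $r+O(1)$.*

*Proof.* The vectors $\tilde x=(a,1,p)$ and $\tilde y=(1,b,q)$ in $\mathbb R^k$ have inner product $z$ and squared norms in $[1,3]$. Let $\bar x,\bar y$ be their normalizations. For $t=\bar y\bar y^T$ we have $h(t)=0$. So the function of Lemma 2 takes the value $\langle\bar x,\bar y\rangle^2+2\varepsilon$ at $(t,\bar x)$. ☐

We may always assume that the factors $u_i,v_i$ of an $\varepsilon$-square are bounded and measurable. To see this, partition $T$ into finitely many Borel cells of diameter at most $\sqrt\varepsilon$, and replace each point by a representative of its cell. This changes $z$ by at most $3\sqrt\varepsilon$, and therefore only changes the constant $C$.

We test $M$ on a wide and a narrow window around $z=0$. Fix a smooth even function $\varphi:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$. For $\kappa,\gamma\in(0,\frac12]$ with $\varepsilon=(\kappa\gamma)^2$ let
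$$\varphi_+(z)=\varphi\Big(\frac z\gamma\Big),\qquad\varphi_-(z)=\frac1\kappa\,\varphi\Big(\frac z{\kappa\gamma}\Big),\qquad W=\varphi_+-\varphi_-.$$
Note that $\int W=0$.

**Lemma 5.** *Every measurable $\varepsilon$-square satisfies, with constants independent of $\kappa$ and $\gamma$,*
$$\sup M\lesssim1,\qquad\iint M\varphi_+(z)\gtrsim\gamma^3,\qquad\iint M\varphi_-(z)\lesssim\kappa^2\gamma^3.$$

*Proof.* The first bound holds because $|z|\le3$. For uniformly distributed $x,y\in T$, the sum $a+b$ has the triangular density on $[-2,2]$ and is independent of $\langle p,q\rangle\in[-1,1]$. So the density of $z$ lies between $\frac18$ and $\frac12$ on $[-\frac12,\frac12]$. It remains to note that $M\gtrsim\gamma^2$ for $\gamma/4\le|z|\le\gamma/2$, and $M\lesssim(\kappa\gamma)^2$ for $|z|\le\kappa\gamma$. ☐

The next lemma is the classical fact that the Radon transform in $\mathbb R^{m+1}$ gains $m/2$ derivatives. We write $\nabla^sg$ for the vector of all partial derivatives of order $s$.

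**Lemma 6.** *Let $\Psi\in C_c^\infty(\mathbb R)$, let $\omega$ be bounded and measurable on $T$, and let $g(x)=\int_T\Psi(z(x,y))\,\omega(y)\,dy$. For every integer $s\ge0$,*
$$\|\nabla^sg\|_{L^2(\mathbb R^n)}\le C_{s,n}\,\sup_{\xi\ne0}\Big(|\xi|^{s-m/2}|\hat\Psi(\xi)|\Big)\,\|\omega\|_2.$$

*Proof.* Extend $\omega$ by zero and put $\tilde\omega(\xi,q)=\int\omega(b,q)e^{i\xi b}\,db$. Fourier inversion for $\Psi$ and the substitution $\zeta=\xi q$ give
$$g(a,p)=\frac1{2\pi}\iint|\xi|^{-m}\,\hat\Psi(\xi)\,\tilde\omega(\xi,\zeta/\xi)\,e^{i(a\xi+\langle p,\zeta\rangle)}\,d\zeta\,d\xi.$$
The integrand vanishes unless $|\zeta|\le|\xi|$. Differentiate under the integral, apply Plancherel's theorem, and substitute back. This gives
$$\|\nabla^sg\|_2^2\lesssim\iint|\xi|^{2s-m}|\hat\Psi(\xi)|^2\,|\tilde\omega(\xi,q)|^2\,dq\,d\xi.$$
The claim follows from $\iint|\tilde\omega|^2=2\pi\|\omega\|_2^2$. ☐

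**Theorem 7.** *For $k\ge3$, every $\varepsilon$-square has nonnegative rank $\Omega\big(\varepsilon^{-1/4}/\sqrt{\log(1/\varepsilon)}\big)$. The same bound holds for the size of every $\varepsilon$-surrogate for the eigenvalue problem.*

*Proof.* By restricting $p$ and $q$ to a common line we may assume $m=1$. Choose $\kappa$ to be a small constant. Then $\gamma=\Theta(\sqrt\varepsilon)$, and Lemma 5 gives $\iint MW(z)\gtrsim\gamma^3$.

Since $\int W=0$, we have $|\hat W(\xi)|\lesssim\min\{\gamma,\gamma^2|\xi|\}\le\gamma^{3/2}|\xi|^{1/2}$. By Lemma 6 with $s=0$,
$$\Big|\iint u(x)v(y)W(z)\Big|\lesssim\gamma^{3/2}\|u\|_2\|v\|_2\tag{1}$$
for all bounded measurable $u,v$ on $T$.

Consider one nonzero term $uv$ of a factorization of $M$, scaled so that $\sup u=1$ and hence $\sup v\lesssim1$. Let $L=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le l<L$ put
$$T_l=\{2^{-l-1}<u\le2^{-l}\},\qquad v_l=\min\{v,\,2^{l+2}C\gamma^2\}.$$
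Also put $T_L=\{u\le2^{-L}\}$ and $v_L=v$.

If $W(z)\ne0$, then $u(x)v(y)\le M(x,y)\le2C\gamma^2$. So for $x\in T_l$ we may replace $v$ by $v_l$ without changing the integrand. Moreover, $\sup_{T_l}u\cdot\sup v_l\lesssim\gamma^2$ for all $l\le L$. Applying (1) on each $T_l$ yields
$$\Big|\iint uvW(z)\Big|\lesssim\gamma^{7/2}\sum_{l=0}^L|T_l|^{1/2}\lesssim\gamma^{7/2}\sqrt L.$$
Hence the number of terms is $\Omega(\gamma^{-1/2}/\sqrt L)$. The claim about surrogates follows from Observation 4. ☐

## 4 Asymptotically Tight Lower Bound

Smoothing alone cannot give an exponent that grows with $k$, because $z^2$ is itself smooth. We now use nonnegativity in a second way. A typical term $u(x)v(y)$ must be much lighter on the narrow window than on the wide one. For fixed $v$, we show that the points $x$ at which this happens are approximate zeros of a smooth vector field whose Jacobian has almost full rank. Such points fill very little volume.

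In this section we assume $n\ge18^3$ and set
$$\delta=n^{-1/3},\qquad\kappa=\gamma^\delta,\qquad j=\lceil11n^{2/3}\rceil,\qquad\ell=n-j.$$
Thus $\varepsilon=\gamma^{2(1+\delta)}$, and $\gamma$ is sufficiently small.

### 4.1 Spread densities

**Definition 8.** *Let $v$ be a bounded probability density on $T$. For $x\in\mathbb R^n$ put*
$$\alpha(x)=\int\varphi_+(z)\,v(y)\,dy,\qquad\beta(x)=\int\varphi_-(z)\,v(y)\,dy.$$
*For $K\subseteq\mathbb R^m$ let $v(K)$ be the mass of $\{(b,q):q\in K\}$. We call $v$ spread if, for all convex $K$,*
$$v(K)\le2\Big(\frac{|K\cap B|}{|B/m|}\Big)^\delta.$$

Here $|\cdot|$ denotes volume and $B/m$ is the ball of radius $1/m$. Let $\Phi(z)=\int_{-\infty}^zW$. Then $\Phi$ is odd, and
$$|\Phi|\le\gamma\varphi_+.$$
For $z\le-\kappa\gamma$ this follows from the monotonicity of $\varphi$. For $-\kappa\gamma\le z\le0$ we have $\varphi_+(z)=1$, and $\Phi(z)$ is a difference of two numbers in $[0,\gamma]$.

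Let $\hat y=(1,q)\in\mathbb R^n$ be the gradient of $z$ with respect to $x$. The vector field is
$$F(x)=\int\Phi(z)\,\hat y\,v(y)\,dy.$$
Since $|\hat y|^2\le2$, it satisfies
$$|F|\le\sqrt2\,\gamma\alpha,\qquad DF=A_+-A_-,\quad\text{where }A_\pm(x)=\int\varphi_\pm(z)\,\hat y\hat y^T\,v(y)\,dy.\tag{2}$$
Let $Q_0=[-n,n]^n$ and $s=\lceil n/2\rceil+2$.

**Lemma 9.** *The cube $Q_0$ can be partitioned into $O(\gamma^{-18}\|v\|_\infty)$ cubes such that on each of them some polynomial map $G$ of degree less than $s$ satisfies $|F-G|\le\gamma^6$ and $\|DF-DG\|\le\gamma^6$.*

*Proof.* We have $0\le s-m/2\le3$, and therefore
$$|\xi|^{s-m/2}|\hat\Phi(\xi)|\le\|\Phi\|_1+\|\Phi'''\|_1\lesssim\kappa^{-2}\gamma^{-1}\le\gamma^{-3}.$$
Lemma 6, applied to each coordinate of $F$, gives
$$\|\nabla^sF\|_2^2\lesssim\gamma^{-6}\|v\|_2^2\le\gamma^{-6}\|v\|_\infty.$$

Let $Q\subseteq Q_0$ be a cube of side $\theta$. Since $s>n/2+1$, the Bramble–Hilbert lemma and Sobolev's inequality [5, Chapter 4] provide a polynomial map $G$ of degree less than $s$ with
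$$\sup_Q|\nabla^i(F-G)|\lesssim\theta^{s-i-n/2}\,\|\nabla^sF\|_{L^2(Q)}\qquad(i=0,1).$$
Both errors are $O(\theta\|\nabla^sF\|_{L^2(Q)})$, because $s-1-n/2\ge1$ and $\theta\le2n$.

Starting from $Q_0$, split a cube into $2^n$ equal cubes whenever it has no polynomial as required. A split cube of side $\theta$ has $\|\nabla^sF\|_{L^2(Q)}^2\gtrsim\gamma^{12}\theta^{-2}$. So there are $O(\theta^2\gamma^{-18}\|v\|_\infty)$ split cubes of side $\theta$. Summing over the dyadic values of $\theta$ and using $\|v\|_\infty\gtrsim1$ proves the claim. ☐

**Lemma 10.** *Let $v$ be spread. If $\alpha(x)\ge\gamma^5$ and $\beta(x)\le2\kappa\alpha(x)$, then $DF(x)$ has at least $\ell$ eigenvalues that are at least $2\kappa\alpha(x)$.*

*Proof.* We omit the argument $x$. Suppose that $A_+$ has $j+1$ eigenvalues that are at most $6\kappa\alpha$. The span of their eigenvectors meets $\{0\}\times\mathbb R^m$ in dimension at least $j$. So there are orthonormal $e_1,\dots,e_j\in\mathbb R^m$ with
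$$\int\varphi_+(z)\sum_{i=1}^j\langle e_i,q\rangle^2\,v(y)\,dy\le6j\kappa\alpha.$$
By Markov's inequality, the convex set $K=\{q:\sum_i\langle e_i,q\rangle^2\le12j\kappa\}$ has $v(K)\ge\alpha/2\ge\gamma^5/2$.

On the other hand, $|K\cap B|\lesssim\kappa^{j/2}$. Since $v$ is spread,
$$v(K)\lesssim\gamma^{\delta^2j/2}\le\gamma^{11/2},$$
which is a contradiction for small $\gamma$.

Thus $A_+$ has at least $\ell$ eigenvalues above $6\kappa\alpha$. As $\|A_-\|\le2\beta\le4\kappa\alpha$, the claim follows from (2) and Weyl's inequality. ☐

**Lemma 11.** *If $v$ is spread, then the set*
$$E'(v)=\{x\in Q_0:\ \alpha(x)\ge\gamma^5,\ \beta(x)\le2\kappa\alpha(x)\}$$
*has volume $O\big(\gamma^{\,n-12n^{2/3}-20}\|v\|_\infty\big)$.*

*Proof.* Fix a cube $Q$ and its polynomial $G$ from Lemma 9, and let $x\in E'(v)\cap Q$. We have $\gamma^6\le\gamma\alpha\le\kappa\alpha$. By (2), $|G(x)|\le3\gamma\alpha$. By Lemma 10, $DG(x)$ has $\ell$ singular values that are at least $\kappa\alpha$. The Cauchy–Binet formula then shows that some $\ell\times\ell$ minor of $DG(x)$ has absolute value $\Omega((\kappa\alpha)^\ell)$.

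Classify the points of $E'(v)\cap Q$ by the position of this minor and by the power of two $\tau$ with $\tau\le\alpha<2\tau$. Since $\gamma^5\le\alpha\le1$, there are $O(\log(1/\gamma))$ classes.

Fix a class, and fix the $n-\ell$ variables that do not belong to the minor. Let $S\subset\mathbb R^\ell$ be the resulting slice of the class. The $\ell$ coordinates of $G$ that belong to the minor define a polynomial map $G_0:\mathbb R^\ell\to\mathbb R^\ell$. It sends $S$ into a cube of side $12\gamma\tau$. By Bézout's theorem, each point has at most $s^\ell$ preimages at which the Jacobian of $G_0$ is nonzero. The area formula gives
$$(\kappa\tau)^\ell|S|\lesssim\int_S|\det DG_0|\le s^\ell(12\gamma\tau)^\ell.$$
Hence $|S|\lesssim(\gamma/\kappa)^\ell$.

Integrating over the remaining variables and summing over the classes and cubes, we obtain
$$|E'(v)|\lesssim\gamma^{(1-\delta)\ell-18}\log(1/\gamma)\,\|v\|_\infty.$$
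Finally, $\log(1/\gamma)\le\gamma^{-1}$ and $(1-\delta)\ell\ge\ell-\delta n\ge n-12n^{2/3}-1$. ☐

### 4.2 Analysis of general factorizations

An arbitrary density can be cut into few pieces, each of which is spread in suitable affine coordinates. This removes the assumption from Lemma 11.

**Lemma 12.** *For every bounded probability density $v$ on $T$, the set*
$$E(v)=\{x\in T:\ \alpha(x)\ge\gamma^4,\ \beta(x)\le\kappa\alpha(x)\}$$
*has volume $O\big(\gamma^{\,n-16n^{2/3}-40}\|v\|_\infty\big)$.*

*Proof.* We may assume $\|v\|_\infty\le\gamma^{-n}$, since otherwise $|E(v)|\le|T|$ suffices.

(i) *Decomposition.* Start with the remainder $\rho=v$. As long as $\rho$ has mass at least $\gamma^5$, choose a convex body $K\subseteq B$ for which $\rho(K)/|K|^\delta$ is at least half of its supremum over all such bodies. The supremum is finite because $\rho$ is bounded. Remove from $\rho$ its restriction to $\{q\in K\}$, and write this piece as $\lambda v_K$ with a probability density $v_K$.

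Comparing $K$ with $B$ gives $\lambda\gtrsim\gamma^5|K|^\delta$. Also $\lambda\le2\gamma^{-n}|K|$. Hence $\lambda^{1-\delta}\gtrsim\gamma^{5+\delta n}$. Since $\delta\le\frac12$, this implies
$$\lambda\gtrsim\gamma^{10+2\delta n}.\tag{3}$$
So the process stops after $O(\gamma^{-10-2\delta n})$ steps.

(ii) *Covering $E(v)$.* Let $\alpha_K,\beta_K$ be the functions of Definition 8 for $v_K$, and put
$$E_K=\{x\in T:\ \alpha_K(x)\ge\gamma^5,\ \beta_K(x)\le2\kappa\alpha_K(x)\}.$$
Suppose that $x\in E(v)$ lies in no $E_K$. Then $\alpha_K\le\gamma^5+\beta_K/(2\kappa)$ at $x$ for every piece. Summing with the weights $\lambda$ and adding the final remainder gives
$$\alpha\le2\gamma^5+\frac\beta{2\kappa}\le2\gamma^5+\frac\alpha2.$$
This contradicts $\alpha\ge\gamma^4$. Thus the sets $E_K$ cover $E(v)$.

(iii) *One piece.* By John's theorem there is an affine substitution $q=q_0+Sq'$ that turns $K$ into a body $K'$ with $B/m\subseteq K'\subseteq B$. From $K\subseteq B$ we get $|q_0|\le1$ and $\|S\|\le m$. In the coordinates $(b,q')$ the piece has a probability density $v'$ on $T$ with
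$$\|v'\|_\infty\le|\det S|\,\|v\|_\infty/\lambda.$$
The choice of $K$ gives $v'(K'')\le2(|K''\cap K'|/|K'|)^\delta$ for all convex $K''$. So $v'$ is spread.

The substitution $x'=(a+\langle p,q_0\rangle,\,S^Tp)$ leaves $z$ unchanged, maps $T$ into $Q_0$, and multiplies volumes by $|\det S|$. It therefore maps $E_K$ into $E'(v')$. The two determinants cancel, and Lemma 11 yields
$$|E_K|\lesssim\gamma^{\,n-12n^{2/3}-20}\,\|v\|_\infty/\lambda.$$
Summing over the pieces, using (3) and $\delta n=n^{2/3}$, proves the claim. ☐

**Theorem 13.** *For every $k\ge2$ and $n=k-1$, every $\varepsilon$-square has nonnegative rank*
$$\Omega\big(\varepsilon^{-(n-18n^{2/3})/2}\big).$$
*The same bound holds for the size of every $\varepsilon$-surrogate for the eigenvalue problem.*

*Proof.* For $n<18^3$ the claim is trivial. Otherwise let $M=\sum_{i=1}^ru_iv_i$. Discard the terms with $\int v_i=0$, which do not affect any integral, and scale the other $v_i$ to probability densities. Let $\alpha_i,\beta_i$ belong to $v_i$. By Lemma 5,
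$$\|u_i\|_\infty\|v_i\|_\infty\lesssim1,\qquad\sum_i\int u_i\lesssim1,\qquad\sum_i\int u_i\alpha_i\gtrsim\gamma^3,\qquad\sum_i\int u_i\beta_i\lesssim\kappa^2\gamma^3.$$
Since $\alpha_i\le1$, the definition of $E(v_i)$ gives
$$\alpha_i\le\mathbf 1_{E(v_i)}+\gamma^4+\beta_i/\kappa\quad\text{on }T.$$
Multiply by $u_i$, integrate, and sum over $i$. The last two terms contribute $O(\gamma^4+\kappa\gamma^3)=o(\gamma^3)$. Therefore, by Lemma 12,
$$\gamma^3\lesssim\sum_i\|u_i\|_\infty\,|E(v_i)|\lesssim r\,\gamma^{\,n-16n^{2/3}-40}.$$
As $n^{2/3}\ge43$, we obtain $r\gtrsim\gamma^{-(n-17n^{2/3})}$. The bound follows from $\gamma=\varepsilon^{1/(2(1+\delta))}$ and
$$\frac{n-17n^{2/3}}{1+\delta}\ge n-18n^{2/3}.$$
The claim about surrogates follows from Observation 4. ☐

## 5 Applications

We first compare the two learning problems of [10], with one parameter for each observation. Then we turn to conic surrogates and to polytopes.

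### 5.1 Support vector machines

For data $x_i\in\mathbb R^p$ with labels $y_i\in\{\pm1\}$ and weights $t\in[0,1]^N$, let
$$f(t,(w,b))=\tfrac12\|w\|^2+\sum_{i=1}^Nt_i\max\{0,\,1-y_i(w^Tx_i+b)\}.$$
The following is a direct consequence of [1], recorded for comparison.

**Lemma 14.** *This problem has an $\varepsilon$-surrogate of size $O(N+p\log(Np/\varepsilon))$.*

*Proof.* Comparison with $(w,b)=0$ shows that an optimal $w$ has $|w_l|\le\sqrt{2N}$ for all $l$. By [1], on this interval $w_l^2/2$ is approximated within $\varepsilon/p$ by a function whose epigraph is a projection of a polyhedron with $O(\log(Np/\varepsilon))$ inequalities. Each hinge loss needs one variable and two inequalities. ☐

### 5.2 Matrix completion

The semidefinite program in [10] minimizes a squared loss plus a multiple of the nuclear norm $\|X\|_*$. Its weighted form is
$$f(t,X)=\|X\|_*+\sum_{i,l}t_{il}(X_{il}-Y_{il})^2,\qquad t\in[0,1]^{k\times k}.$$

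**Theorem 15.** *Let $k\ge3$, and let $Y$ have $1$ on the diagonal and $-1$ elsewhere. Every $\varepsilon$-surrogate for this problem has size*
$$\Omega\Big(\max\big\{\varepsilon^{-1/8}/\sqrt{\log(1/\varepsilon)},\ \varepsilon^{-(n-18n^{2/3})/4}\big\}\Big).$$

*Proof.* For a unit vector $\bar y$ with nonnegative entries let $\Lambda=\mathrm{Id}-\bar y\bar y^T$ and $t_{il}=|\Lambda_{il}|/2$. Then $2t_{il}Y_{il}=\Lambda_{il}$, so
$$f(t,X)-f(t,0)=\|X\|_*-\langle\Lambda,X\rangle+\sum_{i,l}t_{il}X_{il}^2.$$
This is nonnegative because $\|\Lambda\|\le1$. Hence $h(t)=f(t,0)$. For a unit vector $\bar x$ and $X=\sqrt\varepsilon\,\bar x\bar x^T$ we get
$$\frac{f(t,X)-h(t)+2\varepsilon}{\sqrt\varepsilon}=\langle\bar x,\bar y\rangle^2+\vartheta\sqrt\varepsilon\qquad\text{with }\vartheta\in[2,3].$$

The invertible map $R(y_1,\dots,y_k)=(y_1,y_1+y_2,\dots,y_1+y_k)$ sends the vectors $\tilde y$ of Observation 4 to nonnegative vectors. Take for $\bar y$ and $\bar x$ the normalizations of $R\tilde y$ and $R^{-T}\tilde x$. These two vectors have inner product $z$ and norms $\Theta(1)$. So the displayed function is a $\sqrt\varepsilon$-square. Lemma 2 and Theorems 7 and 13 give the claim. ☐

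### 5.3 Second-order cone programs

Define a *conic surrogate of size $r$* like a surrogate, but let each of the $r$ constraints require an affine image of $w$, called a *block*, to lie in the cone $\{\zeta\in\mathbb R^3:\sqrt{\zeta_1^2+\zeta_2^2}\le\zeta_3\}$. The minimum is replaced by an infimum. Convex quadratic constraints and larger second-order cones can be written in this form. The next theorem makes the result of [7] quantitative.

**Theorem 16.** *The bounds of Theorems 7 and 13, divided by $\log(1/\varepsilon)$, hold for conic surrogates of the eigenvalue problem.*

*Proof.* Let $t_1,\dots,t_N$ be an $\varepsilon$-net of $I/2$, with $N=\varepsilon^{-O(1)}$. Choose feasible points $w_i$ with $c_{w_i}(t_i)\le h(t_i)+2\varepsilon$. Since $c_{w_i}\ge h-\varepsilon$ on $t_i+I/2\subseteq I$, all coefficients of $c_{w_i}$ are $O(1)$. Let $\bar w$ be the average of the $w_i$, and put $w_i'=(1-\varepsilon)w_i+\varepsilon\bar w$.

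We replace each cone by a polyhedral subcone that contains the corresponding blocks of all $w_i'$. If the block of $\bar w$ lies on the boundary, then all these blocks lie on one ray, and we use this ray.

Otherwise, an automorphism of the cone moves the block of $\bar w$ to $(0,0,1)$. The blocks of the $w_i$ then have $\zeta_3\le N$, so those of the $w_i'$ satisfy
$$\sqrt{\zeta_1^2+\zeta_2^2}\le\zeta_3-\varepsilon\le(1-\varepsilon/N)\,\zeta_3.$$
They lie in the cone over an inscribed regular $2^l$-gon with $l=O(\log(N/\varepsilon))$. By [1], this cone is a projection of a polyhedron with $O(l)$ inequalities.

The resulting linear program has size $O(r\log(1/\varepsilon))$. Its value $H'$ satisfies $h-\varepsilon\le H'\le h+O(\varepsilon)$ on $I/2$. As $h$ is positively homogeneous, $2H'(t/2)$ is an $O(\varepsilon)$-surrogate on $I$. ☐

### 5.4 Polytopes of fixed dimension

**Theorem 17.** *Fix $k\ge2$ and let $n=k-1$. For all large $N$ there is a polytope with $N$ vertices and dimension less than $k(k+1)/2$ whose extension complexity is*
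$$\Omega\big(N^{1-18n^{-1/3}}\big).$$
*In particular, for every $\eta>0$ there is a fixed dimension in which polytopes with $N$ vertices can have extension complexity $\Omega(N^{1-\eta})$.*

*Proof.* Choose unit vectors $x_1,\dots,x_N\in\mathbb R^k$ that span distinct lines and form an $O(N^{-1/n})$-net of the sphere. The matrices $x_ix_i^T$ are distinct and have trace one and Frobenius norm one. Hence their convex hull has $N$ vertices and dimension less than $k(k+1)/2$.

By the proof of Lemma 1, the $x_i$ form an $\varepsilon$-path for some $\varepsilon=\Theta(N^{-2/n})$. Every polytope that projects onto the convex hull is therefore the feasible set of an $\varepsilon$-surrogate. Theorem 13 bounds its number of facets as claimed. ☐
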